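# Absolute Stability of Recurrent Neural Networks: the Kaszkurewicz–Bhaya Conjecture Holds for Three Neurons and Fails for Four

Claude

*Autonomous unpublished manuscript*

---

*Abstract:* A recurrent neural network is absolutely stable if it settles to a single equilibrium for all nondecreasing activations, all leak rates and all constant inputs. Kaszkurewicz and Bhaya conjectured in 1995 that it suffices to test linear activations. This was known for two neurons. We settle the conjecture in every dimension: it is true for three neurons and false for four or more. The positive result rests on a new stability criterion, valid for networks of any size, which strictly extends additive diagonal stability. The counterexample also refutes the conjecture of Nozari and Cortés for saturating linear-threshold networks.

---

## 1. Recurrent Neural Networks

Networks that compute by settling to an equilibrium have served as associative memories [11], as solvers for constrained optimization [9], as trainable input–output maps [16] and as implicit layers in deep learning [18]. When the equilibrium is the output of the model, it should be reached from every initial state. This leads to the question of which weight matrices guarantee convergence, regardless of the activations and time constants.

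Forti, Manetti and Marini [8] answered the question for symmetric weights. Kaszkurewicz and Bhaya [12] conjectured that, for general weights, stability with all linear activations is enough. Liang and Wang [13] proved this for two neurons, and Chu, Zhang and Zhang [6] treated normal matrices. For unstructured weights, the standard sufficient conditions are diagonal stability [9] and its extension, additive diagonal stability [1, 14]. To our knowledge, the conjecture has remained open for three or more neurons. Nozari and Cortés [15] made a related conjecture for linear-threshold networks, and Lyapunov certificates for such firing-rate models have recently been developed in [2, 17, 19].

We prove that the Kaszkurewicz–Bhaya conjecture holds exactly for networks of at most three neurons. Diagonal stability cannot give the positive half, so we introduce a weaker monotonicity property and construct a nonseparable Lyapunov function for it. The negative half is an oscillating network of four sigmoidal neurons.

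The same dividing line occurs in Kalman's problem for a feedback loop with one nonlinearity [3, 4]. Those results do not apply here, because every neuron is nonlinear and the linear test ranges over all gains and leak rates of all neurons.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\mathbf 1=(1,\dots,1)$, and $s_+=\max(s,0)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part. It is a *P-matrix* if all its principal minors are positive.

### Absolute Stability

We consider the network
$$\dot x=-Dx+Tg(x)+u,\qquad g(x)=(g_1(x_1),\dots,g_n(x_n)). \tag{1.1}$$
Here $T\in\mathbb R^{n\times n}$ is the weight matrix, $D=\operatorname{diag}(d_i)$ is a positive diagonal matrix of leak rates, and $u\in\mathbb R^n$ is the input. We call $g$ *admissible* if each $g_i$ is nondecreasing and Lipschitz. This includes tanh, the logistic function and ReLU.

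**Definition 1.1.** The matrix $T$ is *absolutely stable* if (1.1) has a globally asymptotically stable equilibrium for every $D$, every $u$ and every admissible $g$.

**Definition 1.2.** We write $T\in\mathcal I_0$ if $-D+TH$ is Hurwitz for all positive diagonal matrices $D,H$. Equivalently, $(T-D_1)D_2$ is Hurwitz for all positive diagonal $D_1,D_2$.

The choice $g(x)=Hx$ shows that every absolutely stable matrix lies in $\mathcal I_0$. The conjecture is the converse:
$$\text{every } n\times n \text{ matrix in }\mathcal I_0\text{ is absolutely stable.} \tag{KB$_n$}$$
It is traditionally stated for *sigmoids*, meaning bounded $C^1$ activations with positive derivative. Our results cover that version too.

For ReLU activations, the output $y=g(x)$ at an equilibrium solves the variational inequality
$$\text{find } y\ge0:\qquad \langle (D-T)y-u,\ v-y\rangle\ge0\quad\text{for all } v\ge0 .$$
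Multiplying the components of the operator by positive weights leaves the solutions unchanged, so one looks for weights that make it monotone.

**Definition 1.3.** A matrix $B$ is *diagonally monotone* (or diagonally semistable) if the form $\sum_i p_iy_i(By)_i$ is nonnegative for some weights $p_i>0$. It is *diagonally stable* if this form can be made positive definite. The matrix $T$ is *additively diagonally stable* if $D-T$ is diagonally stable for every positive diagonal $D$.

## 2. Shift Monotone Matrices

We now allow the multipliers $p_iy_i$ to be shifted along a fixed direction, by an amount read off from one coordinate of $y$.

**Definition 2.1.** A matrix $B\in\mathbb R^{n\times n}$ is *shift monotone* if there are numbers $0\le\lambda_i<p_i$ and $r_i\ne0$, and a nonempty index set $S\supseteq\{i:\lambda_i>0\}$, such that
$$F(y,\eta):=\sum_{i=1}^n\,(p_iy_i-\eta\lambda_ir_i)\,(By)_i\ \ge\ 0 \tag{2.1}$$
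for all $y\in\mathbb R^n$ and all $\eta\in\{y_j/r_j:j\in S\}$.

The case $\lambda=0$ is diagonal monotonicity. Since $F$ is affine in $\eta$, inequality (2.1) extends to every $\eta$ between the smallest and largest of the numbers $y_j/r_j$, $j\in S$. Throughout this section we write
$$z=By,\qquad q(y)=F(y,0)=\sum_ip_iy_iz_i .$$

A *rescaling* of $B$ is a matrix $EBR$, where $E$ and $R$ are diagonal and $E_{ii}R_{ii}>0$. Rescaling preserves shift monotonicity: multiply $p_i$ and $\lambda_i$ by $R_{ii}/E_{ii}$, and divide $r_i$ by $R_{ii}$. Relabeling the neurons preserves it as well.

**Example 2.2.** Let
$$B=\begin{pmatrix}1&4&-5\\0&1&-1\\-1&-5&6\end{pmatrix},\qquad p=(1,4,5),\quad \lambda=(0,3,4),\quad r=\mathbf 1,\quad S=\{2,3\}.$$
All row and column sums of $B$ vanish, so $F(y,\eta)=q(y-\eta\mathbf 1)$. The form $q$ equals $(y_1+2y_2)^2$ on the plane $y_3=0$, and $(y_1-5y_3)^2+5y_3^2$ on the plane $y_2=0$. Thus $B$ is shift monotone.

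However, $T=-B$ is not additively diagonally stable. Otherwise, letting $D\to0$ and normalizing the weights would give a nonzero diagonal $P\ge0$ with $PB+B^\top P$ positive semidefinite. The corresponding form vanishes at $\mathbf 1$, so $B^\top P\mathbf 1=0$. Since $B$ has rank two, $P$ is a multiple of the identity. But $\langle y,By\rangle=-2$ at $y=(1,-1,0)$. $\square$

**Example 2.3.** For $0\le\varepsilon\le1/120$, let
$$T_\varepsilon=\begin{pmatrix}0&2&0&0\\-2&0&0&\varepsilon\\21&0&-4&0\\0&0&45&-1\end{pmatrix},\qquad u=\begin{pmatrix}-1\\1\\-10\\-5\end{pmatrix}. \tag{2.2}$$
We show that $T_\varepsilon\in\mathcal I_0$. The characteristic polynomial of $-D+T_\varepsilon H$ is
$$\chi_1(s)\chi_2(s)-1890\,\varepsilon\,h_1h_2h_3h_4,$$
where
$$\chi_1(s)=(s+d_1)(s+d_2)+4h_1h_2,\qquad \chi_2(s)=(s+d_3+4h_3)(s+d_4+h_4).$$
It is positive at $s=0$, because $\chi_1(0)\chi_2(0)>16h_1h_2h_3h_4$. At $s=\mathrm i\omega$ with $\omega>0$, both $\chi_1$ and $\chi_2$ have positive imaginary part, so their product is not a nonnegative real number. Hence no root lies on the imaginary axis for any $\varepsilon\in[0,1/120]$. At $\varepsilon=0$ all roots have negative real part, and by continuity this holds on the whole interval. $\square$

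**Proposition 2.4.** *Let $T\in\mathcal I_0$ and let $D$ be positive diagonal.*

*(i) The matrix $-D+TH$ is Hurwitz for every nonnegative diagonal $H$. Every principal submatrix of $T-D$ is Hurwitz, and $D-T$ is a P-matrix.*

*(ii) The network (1.1) has an equilibrium for every $u$ and every admissible $g$.*

**Proof.** (i) Take $0<\delta<\min_i d_i$. By continuity, the eigenvalues of $-(D-\delta I)+TH$ have nonpositive real part. Hence $-D+TH$ is Hurwitz. If $H$ is the indicator of an index set $J$, this matrix is block triangular, with the principal submatrix $(T-D)_J$ as a diagonal block. That block is therefore Hurwitz, and $\det(D-T)_J>0$.

(ii) Absorbing $Tg(0)$ into $u$, assume that $g(0)=0$. Let $L>0$ be a common Lipschitz constant of the $g_i$, and put $\varepsilon=\min_i d_i/L$ and $C=\varepsilon I-T$. A P-matrix satisfies $\max_i y_i(Cy)_i>0$ for every $y\neq0$ [7]. By compactness, $\max_iy_i(Cy)_i\ge c\|y\|^2$ for some $c>0$.

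Clip the values of each $g_i$ to $[-N,N]$, where $N>\|u\|/c$. Brouwer's theorem gives an equilibrium $x$ of the clipped network. Its output $y$ satisfies
$$y_i(Cy)_i=y_iu_i-y_i(d_ix_i-\varepsilon y_i)\le y_iu_i .$$
Thus $\|y\|\le\|u\|/c<N$, so the clipping is inactive at $x$. $\square$

The next theorem is our stability criterion. Its special case $\lambda=0$ is the additive diagonal stability criterion of [1, 14]. Example 2.2 shows that the extension is strict.

**Theorem 2.5.** *Let $T\in\mathbb R^{n\times n}$. Suppose that for every $\varepsilon>0$ there is a shift monotone matrix $B$ such that $B+T$ is diagonal with entries at most $\varepsilon$. Then (1.1) has a globally exponentially stable equilibrium for every $D$, every $u$ and every admissible $g$.*

**Proof.** It suffices to show that an equilibrium, if one exists, is globally exponentially stable. Applied to linear activations with $u=0$, this gives $T\in\mathcal I_0$. Proposition 2.4 then supplies an equilibrium in all cases.

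**Normalization.** Move the equilibrium to the origin, so that $\dot x=-Dx+Ty$ with $y=g(x)$ and $g(0)=0$. Let $L>0$ be a Lipschitz constant of the $g_i$. Put $\delta=\frac12\min_id_i$, and choose $B$ for $\varepsilon=\delta/L$. Then
$$\dot x=-By-f(x),\qquad f_i(s)=d_is-(B+T)_{ii}\,g_i(s).$$
Here $f_i(0)=0$, and $f_i(s)-\delta s$ is nondecreasing.

Replacing $x_i,y_i,f_i$ by $r_ix_i,\ y_i/r_i,\ r_if_i$ preserves these properties, with a new Lipschitz constant that we again call $L$. So we may assume that $r=\mathbf 1$. The functions $G_i(s)=\int_0^sg_i$ satisfy
$$\frac{y_i^2}{2L}\le G_i(x_i)\le\frac{Lx_i^2}{2},\qquad y_if_i(x_i)\ge\delta x_iy_i\ge\delta G_i(x_i). \tag{2.3}$$

If $\lambda=0$, set $\eta=\Psi=0$ and go to the last step. Otherwise, shrink $S$ to $\{i:\lambda_i>0\}$ and define
$$\alpha(x)=q(y)+\sum_i\lambda_iy_if_i(x_i),\qquad \beta(x)=\sum_i\lambda_i\big(z_i+f_i(x_i)\big).$$
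Along solutions, $m=\langle\lambda,x\rangle$ satisfies $\dot m=-\beta(x)$. Let $X_m$ be the hyperplane $\{x:\langle\lambda,x\rangle=m\}$.

**A two-point inequality.** Let $\zeta(y)$ be the point of the interval $[\min_Sy_i,\max_Sy_i]$ nearest to $0$. Take $x,x'\in X_m$ and $\theta\in[0,1]$. A bar will denote the average of a quantity at $x$ and $x'$, with weights $\theta$ and $1-\theta$. We claim that
$$\bar\alpha\ \ge\ \zeta(\bar y)\,\bar\beta. \tag{2.4}$$

Since $\langle\lambda,x-x'\rangle=0$, some $i\in S$ has $x_i\ge x_i'$, and some $j\in S$ has $x_j\le x_j'$. The same inequalities hold for $y$ and $y'$. Hence (2.1) applies to $y-y'$ with $\eta=0$, and gives $q(y-y')\ge0$. Applying (2.1) also to $\bar y$, we obtain
$$\overline{q(y)}=q(\bar y)+\theta(1-\theta)\,q(y-y')\ \ge\ \zeta(\bar y)\sum_i\lambda_i\bar z_i. \tag{2.5}$$

Next, $\overline{y_if_i}\ge0$. Since $g_i$ and $f_i$ are both nondecreasing, we also have
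$$\overline{y_if_i}=\bar y_i\bar f_i+\theta(1-\theta)(y_i-y_i')\big(f_i(x_i)-f_i(x_i')\big)\ge\bar y_i\bar f_i .$$
For $i\in S$, the number $\zeta(\bar y)$ lies between $0$ and $\bar y_i$. Therefore $\overline{y_if_i}\ge\zeta(\bar y)\bar f_i$. Multiplying by $\lambda_i$, summing, and adding (2.5) proves (2.4).

**Choice of the shift.** For $m\ge0$, define
$$\eta(m)=\sup\Big(\{0\}\cup\{\alpha(x)/\beta(x):x\in X_m,\ \beta(x)<0\}\Big).$$
On $X_m$ we have $\max_Sy_i\ge0$, so
$$0\le\zeta(y)=(\min_Sy_i)_+\le Lm\Big/\sum_i\lambda_i .$$
Taking $\theta=1$ in (2.4) gives $\alpha\ge\zeta\beta$. Thus $\alpha/\beta\le\zeta$ wherever $\beta<0$, and
$$0\le\eta(m)\le\sup_{x\in X_m}\big(\min_Sg_i(x_i)\big)_+\le Lm\Big/\sum_i\lambda_i. \tag{2.6}$$
We claim that
$$\alpha(x)\ge\eta(m)\beta(x)\qquad\text{for all }x\in X_m. \tag{2.7}$$
If $\beta(x)<0$, this holds by definition. If $\beta(x)=0$, it follows from $\alpha\ge\zeta\beta$. If $\beta(x)>0$, then $\alpha(x)/\beta(x)\ge\zeta\ge0$. Moreover, for any $x'\in X_m$ with $\beta(x')<0$, we can choose $\theta$ so that $\bar\beta=0$. Then (2.4) gives $\alpha(x)/\beta(x)\ge\alpha(x')/\beta(x')$. Taking the supremum over $x'$ proves (2.7).

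For $m<0$, define
$$\eta(m)=\inf\Big(\{0\}\cup\{\alpha(x)/\beta(x):x\in X_m,\ \beta(x)>0\}\Big).$$
Reversing the signs of $x$, $y$ and $f$ gives (2.7) and the mirror image of (2.6).

Since $\alpha$ and $\beta$ are continuous, $\eta$ is lower semicontinuous on $(0,\infty)$ and upper semicontinuous on $(-\infty,0)$. It is thus Borel and locally bounded, and we can put $\Psi(m)=\int_0^m\eta$. We show that
$$0\le\Psi(\langle\lambda,x\rangle)\le\sum_i\lambda_iG_i(x_i). \tag{2.8}$$
By symmetry, assume that $m=\langle\lambda,x\rangle\ge0$. For $c>0$, let $a_i(c)=\inf\{s\ge0:g_i(s)>c\}\in[0,\infty]$. If $m'\ge0$ and $\eta(m')>c$, then (2.6) gives $m'\ge\sum_S\lambda_ia_i(c)$. Consequently,
$$\Psi(m)\le\int_0^\infty\Big(m-\sum_S\lambda_ia_i(c)\Big)_+dc\le\sum_S\lambda_i\int_0^\infty\big(x_i-a_i(c)\big)_+dc=\sum_S\lambda_iG_i\big((x_i)_+\big).$$
This proves (2.8).

**Convergence.** Define
$$V(x)=\sum_ip_iG_i(x_i)-\Psi(\langle\lambda,x\rangle).$$
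By (2.8),
$$\sum_i(p_i-\lambda_i)G_i(x_i)\le V(x)\le\sum_ip_iG_i(x_i).$$
Along a solution, $m(t)$ is $C^1$. The substitution rule $\Psi(m(t))-\Psi(m(0))=\int_0^t\eta(m)\dot m$ holds for every locally bounded Borel function $\eta$. Hence $V(x(t))$ is absolutely continuous. By (2.7) and (2.3), almost everywhere,
$$\dot V=-q(y)-\sum_ip_iy_if_i-\eta(m)\dot m\ \le\ -\sum_i(p_i-\lambda_i)y_if_i\ \le\ -c_0V,$$
where $c_0=\delta\min_i(1-\lambda_i/p_i)>0$. When $\lambda=0$, the first inequality is just $q\ge0$.

Now (2.3) gives $\|y(t)\|\le Ce^{-c_0t/2}\|x(0)\|$ for a constant $C$. Variation of constants in $\dot x=-Dx+Ty$ gives a bound of the same form for $\|x(t)\|$, possibly with a smaller rate. $\square$

To apply the criterion to three neurons, we need two ways of choosing weights.

**Proposition 2.6.** *(i) If $B$ is a $2\times2$ P-matrix, then $y_1z_1+py_2z_2$ is positive definite for some $p>0$. If $|b_{12}|\ge|b_{21}|$, one can take $p>1$.*

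*(ii) Let $B$ be a $3\times3$ matrix whose principal submatrices on $\{1,2\}$ and $\{1,3\}$ are P-matrices, with $|b_{12}|\ge|b_{21}|$ and $|b_{13}|\ge|b_{31}|$. Suppose that there is a vector $v=(v_1,1,1)$ such that adding multiples of $v$ to $y$ changes none of $\langle y,By\rangle$, $z_2$, $z_3$. Then $B$ is shift monotone.*

**Proof.** (i) We need $(b_{12}+pb_{21})^2<4pb_{11}b_{22}$. If $b_{12}b_{21}\neq0$, take $p=|b_{12}/b_{21}|$. The left side is then $0$ or $4pb_{12}b_{21}$, so the inequality holds. It persists if $p$ is increased slightly. If $b_{21}=0$, take $p$ large. If $b_{12}=0\neq b_{21}$, take $p$ small.

(ii) By (i), there are weights $p=(1,p_2,p_3)$ with $p_2,p_3>1$ such that $q\ge0$ on the planes $y_3=0$ and $y_2=0$. Take $\lambda=p-\mathbf 1$, $r=\mathbf 1$ and $S=\{2,3\}$. Then
$$F(y,\eta)=\langle y,By\rangle+\lambda_2(y_2-\eta)z_2+\lambda_3(y_3-\eta)z_3=q(y-\eta v).$$
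For $\eta=y_2$ or $\eta=y_3$, the vector $y-\eta v$ lies in one of those two planes. $\square$

**Theorem 2.7.** *If $n\le3$ and $T\in\mathcal I_0$, then $T$ satisfies the hypothesis of Theorem 2.5.*

**Proof.** Put $A=-T$ and fix $\varepsilon>0$. By Proposition 2.4, $A+\varepsilon I$ is a P-matrix. For $n\le2$, it is diagonally stable by Proposition 2.6(i). The same is true if $n=3$ and $A$ is reducible: choose weights for the two diagonal blocks, and multiply the weights of the undriven block by a large constant. So assume that $n=3$ and $A$ is irreducible.

**Lowering the diagonal.** Let $B(k)$ be $A$ with its diagonal replaced by $k=(k_1,k_2,k_3)$. For $\{i,j,l\}=\{1,2,3\}$, put $c_i=a_{jl}a_{lj}$. Put also $t_+=a_{12}a_{23}a_{31}$ and $t_-=a_{13}a_{32}a_{21}$. The principal minors of $B(k)$ of orders two and three are
$$M_i=k_jk_l-c_i,\qquad M_0=k_1k_2k_3-\sum_ic_ik_i+t_++t_- .$$

In the open positive octant, any two of $M_0,\dots,M_3$ vanish together on a set of dimension at most one. To see this, consider the surface $M_l=0$. Neither $M_i$ nor $M_j$ vanishes identically on it. The restriction of $M_0$ to it is $t_++t_--c_ik_i-c_jc_l/k_i$, where $c_l>0$. This vanishes identically only if $c_i=c_j=t_++t_-=0$. Since $t_+t_-=c_1c_2c_3$, we would then have $t_+=t_-=0$. Neuron $l$ would lie on no cycle through another neuron, contrary to irreducibility.

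The rays through these exceptional sets form a null set. We can therefore choose $k$ with $a_{ii}<k_i<a_{ii}+\varepsilon$ such that at most one of $M_0,\dots,M_3$ vanishes at each point $sk$, $s>0$.

For a matrix $B$ with nonnegative principal minors, define
$$\Delta(B)=\sum_{i=1}^3\sqrt{b_{ii}M_i}-\sqrt{M_0}.$$
Rescaling preserves the signs of $\Delta$ and of all principal minors. For a P-matrix $B$, the Routh–Hurwitz criterion says that $-BH$ is Hurwitz exactly when
$$\Big(\sum_ib_{ii}h_i\Big)\Big(\sum_iM_i/h_i\Big)>M_0. \tag{2.9}$$
By Cauchy–Schwarz, the minimum of the left side is attained and equals $(\sum_i\sqrt{b_{ii}M_i})^2$. This is Cain's criterion [5]. Since $T\in\mathcal I_0$, the matrix $B(k)$ is a P-matrix with $\Delta(B(k))>0$.

Decrease $s$ from $1$ until $s=0$ or one of $M_0,M_1,M_2,M_3,\Delta$ first vanishes at $B(sk)$. Call the resulting matrix $B$. Its principal minors are nonnegative, $\Delta(B)\ge0$, and $b_{ii}\le a_{ii}+\varepsilon$. It remains to show that $B$ is shift monotone. There are four cases.

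**Case 1: $s=0$.** The diagonal of $B$ is zero, and every $c_i\le0$. The inequality $\Delta\ge0$ forces $t_++t_-=0$.

If $t_+\ne0$, then all $c_i$ are negative. If $t_+=t_-=0$, irreducibility implies that every nonzero entry belongs to a cycle of length two. After relabeling, we then have $c_2,c_3<0$ and $a_{23}=a_{32}=0$.

In both situations, $P=\operatorname{diag}(1,-a_{12}/a_{21},-a_{13}/a_{31})$ is positive and $PB$ is skew-symmetric. Thus $B$ is diagonally monotone.

**Case 2: $s>0$, all principal minors are positive, and $\Delta=0$.** Choose $H$ giving equality in (2.9), and put $C=BH$. This rescaling of $B$ has one positive eigenvalue and two simple eigenvalues $\pm\mathrm i\omega$ with $\omega>0$. Let
$$Cv=\mathrm i\omega v,\qquad C^\top w=\mathrm i\omega w,\qquad w^\top v=1 .$$
No coordinate of $v$ or $w$ vanishes. Otherwise, a real $2\times2$ principal submatrix with positive trace would have the eigenvalue $\mathrm i\omega$.

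The non-strict form of (2.9) holds for all positive gains. Hence multiplying column $j$ of $C$ by $1+t$, for $|t|<1$, keeps all eigenvalues in the closed right half-plane. The derivative of the eigenvalue $\mathrm i\omega$ at $t=0$ is $\mathrm i\omega w_jv_j$. Its real part must vanish, so $w_jv_j$ is real.

Thus $w=P\bar v$ for an invertible real diagonal $P$, where the bar now denotes complex conjugation. Conjugating the equation for $w$ gives $C^\top Pv=-\mathrm i\omega Pv$, and so
$$(PC+C^\top P)v=0 .$$
This real symmetric matrix annihilates both $v$ and $\bar v$. It therefore has rank at most one and is semidefinite. Its diagonal entries $2P_{jj}C_{jj}$ are nonzero. After replacing $P$ by $-P$ if necessary, $P$ is positive and $PC+C^\top P$ is positive semidefinite. Hence $B$ is diagonally monotone.

**Case 3: $s>0$, $M_0=0$, and $M_1,M_2,M_3>0$.** The adjugate of $B$ is $vw^\top$, where $Bv=0$, $B^\top w=0$ and $v_iw_i=M_i>0$. Rescale $B$ to $\operatorname{diag}(w)B\operatorname{diag}(v)$, so that all row and column sums vanish. Then, for some real $\omega$,
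$$b_{12}-b_{21}=b_{23}-b_{32}=b_{31}-b_{13}=\omega .$$
Writing $s_{ij}=b_{ij}+b_{ji}$, we also have
$$\langle y,By\rangle=-\tfrac12\sum_{i<j}s_{ij}(y_i-y_j)^2 .$$

If $s_{12},s_{23},s_{31}\le0$, then $B$ is diagonally monotone. Otherwise both signs occur among these three numbers, since $s_{12}+s_{31}=-2b_{11}<0$. After a cyclic relabeling, $\omega s_{31}\le0\le\omega s_{12}$. This says that $b_{31}^2\le b_{13}^2$ and $b_{21}^2\le b_{12}^2$. Proposition 2.6(ii) applies with the vector $\mathbf 1$.

**Case 4: $s>0$ and, after relabeling, $M_1=0$ while $M_0,M_2,M_3>0$.** The block on $\{2,3\}$ is singular with positive diagonal. After rescaling,
$$z_1=ey_1-\rho_2y_2-\rho_3y_3,\qquad z_2=\sigma_2y_1+y_2-y_3,\qquad z_3=\sigma_3y_1-y_2+y_3,$$
with $e>0$. Here $M_0=(\sigma_2+\sigma_3)(\rho_2+\rho_3)>0$. Multiplying the first row by a positive number, we can make both sums equal to one number $\kappa\ne0$. Put
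$$\tau=\sigma_2-\rho_2=\rho_3-\sigma_3 .$$
By reversing the signs of the first row and column if necessary, assume that $\tau\ge0$. We have
$$\langle y,By\rangle=ey_1^2+\tau y_1(y_2-y_3)+(y_2-y_3)^2 .$$
If $\tau^2\le4e$, then $B$ is diagonally monotone. So assume that $\tau^2>4e$.

For $l=2,3$, let $N_l=e+\sigma_l\rho_l>0$ be the principal minor on $\{1,l\}$, and let $\mu_l=\sigma_l+\rho_l$. Then $\mu_l^2=\tau^2+4\sigma_l\rho_l>4N_l$. Since $\Delta=\sqrt{N_2}+\sqrt{N_3}-|\kappa|\ge0$,
$$|\mu_2|+|\mu_3|>2\sqrt{N_2}+2\sqrt{N_3}\ge2|\kappa|=|\mu_2+\mu_3| .$$
Thus $\mu_2$ and $\mu_3$ have opposite signs. Note also that
$$\sigma_2^2-\rho_2^2=\tau\mu_2,\qquad \sigma_3^2-\rho_3^2=-\tau\mu_3 .$$
If $\mu_2<0<\mu_3$, then $|\rho_l|>|\sigma_l|$ for both $l$, and Proposition 2.6(ii) applies with the vector $(0,1,1)$.

It remains to treat $\mu_3<0<\mu_2$. Exchanging neurons 2 and 3, and reversing the signs of the first row and column, preserves this condition and $\tau$ but negates $\kappa$. So we may assume that $\kappa>0$. We then have
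$$|\sigma_3|>|\rho_3|,\qquad \sigma_3=(\mu_3-\tau)/2<0,\qquad z_2=\kappa y_1-z_3 .$$

Apply Proposition 2.6(i) to the ordered pair of neurons $(3,1)$. It gives $\gamma>1$ with $(\gamma\rho_3-\sigma_3)^2<4\gamma e$. Hence
$$\begin{aligned}q_1(y)&:=\gamma y_1z_1+\gamma\kappa y_1y_2+(y_3-y_2)z_3\\&=\gamma ey_1^2+(\gamma\rho_3-\sigma_3)y_1(y_2-y_3)+(y_2-y_3)^2\ \ge\ 0 .\end{aligned}$$

The linear forms $z_1$ and $z_3$ both vanish at
$$v=(\kappa,\ N_3,\ N_3-\kappa\sigma_3).$$
This vector satisfies $v_1>0$ and $0<v_2<v_3=e-\rho_2\sigma_3$. For $\gamma'>0$, consider
$$q_2(y)=\gamma'y_1z_1+(y_3-y_2)z_3 .$$
On the plane $y_1=0$, it equals $(y_3-y_2)^2$. On the plane $y_3=0$, it is the form with weights $(\gamma',1)$ of the matrix
$$\begin{pmatrix}e&-\rho_2\\-\sigma_3&1\end{pmatrix},$$
whose determinant is $v_3>0$. By Proposition 2.6(i), we can choose $\gamma'$ to make it nonnegative there too. Thus $q_2(y-\eta v)\ge0$ for $\eta=y_1/v_1$ and for $\eta=y_3/v_3$.

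Finally, put $\theta=1-1/\gamma\in(0,1)$. Then
$$\gamma^{-1}q_1(y)+\theta\,q_2(y-\eta v)=\langle y,By\rangle+\theta\gamma'(y_1-\eta v_1)z_1-\theta\eta(v_3-v_2)z_3 .$$
The right side is $F(y,\eta)$ for
$$p=(1+\theta\gamma',\,1,\,1),\qquad \lambda=\theta\,(\gamma',\,0,\,1-v_2/v_3),\qquad r=v,\qquad S=\{1,3\}.$$
These numbers satisfy $0\le\lambda_i<p_i$. The left side is nonnegative at both required values of $\eta$, so $B$ is shift monotone. $\square$

We turn to four neurons. In the network (2.2), neurons 1 and 2 form an oscillator, and neurons 3 and 4 form a feedback path. With linear activations, this path damps the oscillation. With steep sigmoids, it delivers a long pulse that adds energy in every cycle. The proof uses the fractional linear return maps of Glass and Pasternack [10].

**Theorem 2.8.** *Let $\varphi$ be nondecreasing and Lipschitz, with $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$. Let $T_\varepsilon$ and $u$ be as in (2.2). For every sufficiently small $\varepsilon>0$, and then every sufficiently large $K$, the network*
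$$\dot x=-x+T_\varepsilon\varphi(Kx)+u \tag{2.10}$$
*has a nonconstant periodic solution. It also has a nonempty open set of initial states whose solutions do not converge.*

**Proof.** Let $\vartheta(s)=1$ for $s>0$ and $\vartheta(s)=0$ for $s<0$. We begin with step activations and no leak:
$$\dot\xi=T_\varepsilon\vartheta(\xi)+u. \tag{2.11}$$
Its velocity is constant in each orthant.

**A closed orbit for $\varepsilon=0$.** Direct substitution shows that the polygon with the following vertices solves (2.11).

| time | 0 | 2 | 6 | 10 | 11 | 12 | 13 | 18 | 24 |
|---|---|---|---|---|---|---|---|---|---|
| $\xi_1$ | 0 | 2 | 6 | 2 | 1 | 0 | −1 | −6 | 0 |
| $\xi_2$ | 6 | 4 | 0 | −4 | −5 | −6 | −5 | 0 | 6 |
| $\xi_3$ | −110 | −88 | −44 | 0 | 7 | 14 | 0 | −50 | −110 |
| $\xi_4$ | 12 | 0 | −20 | −40 | 0 | 39 | 78 | 48 | 12 |

Exactly one coordinate vanishes at each vertex. The velocities of that coordinate before and after the crossing are:

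- $(1,1)$ and $(-1,-1)$ for $\xi_1$ and $\xi_2$;
- $(11,7)$ and $(-14,-10)$ for $\xi_3$;
- $(-6,-5)$ and $(40,39)$ for $\xi_4$.

Each pair has one sign, so all crossings are transversal.

Let $\Sigma=\{\xi_1=0\}$ and $\xi^0=(0,6,-110,12)$. There is an open cone $\mathcal C\subset\Sigma$ around $\xi^0$ such that, for all small $\varepsilon$, solutions starting in $\mathcal C$ traverse the same eight orthants in the same order. With constant velocity $c$, the time needed to reach $\{\xi_j=0\}$ is $-\xi_j/c_j$, which is linear in $\xi$. Hence a full turn takes a time $\ell_\varepsilon(\xi)$ and ends at $Q_\varepsilon\xi$, where $\ell_\varepsilon$ and $Q_\varepsilon$ are linear maps on $\Sigma$ that depend continuously on $\varepsilon$.

For $\varepsilon=0$, neurons 1 and 2 evolve on their own, and neuron 3 does not depend on neuron 4. Thus $Q_0$ is lower triangular in the coordinates $(\xi_2,\xi_3,\xi_4)$, and it preserves $\xi_2$. A perturbation of $\xi_3$ alone is multiplied, at each zero crossing of $\xi_3$, by the ratio of the velocities after and before. The same holds for $\xi_4$. The eigenvalues of $Q_0$ are therefore
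$$1,\qquad \frac7{11}\cdot\frac{10}{14}=\frac5{11},\qquad \frac56\cdot\frac{39}{40}=\frac{13}{16}.$$

**Growth for $\varepsilon>0$.** For small $\varepsilon$, the map $Q_\varepsilon$ has a simple real eigenvalue $\Lambda$ near $1$, with an eigenvector $\xi^\varepsilon\in\mathcal C$ that tends to $\xi^0$ as $\varepsilon\to0$. Its other two eigenvalues have modulus below $0.9$.

Equation (2.11) gives $\dot\xi_1=\operatorname{sgn}\xi_2$ and $\dot\xi_2=-\operatorname{sgn}\xi_1+\varepsilon\vartheta(\xi_4)$. Hence
$$\frac{d}{dt}\big(|\xi_1|+|\xi_2|\big)=\varepsilon\,\vartheta(\xi_4)\,\dot\xi_1 .$$
Integrate over the turn starting at $\xi^\varepsilon$. If neuron 4 switches off at time $t_{\rm off}$ and on at time $t_{\rm on}$, then
$$(\Lambda-1)\,\xi_2^\varepsilon=\varepsilon\big(\xi_1(t_{\rm off})-\xi_1(t_{\rm on})\big)=\varepsilon\,\big(2-1+o(1)\big).$$
Thus $\Lambda>1$ for all small $\varepsilon>0$. Fix such an $\varepsilon$, and write $Q=Q_\varepsilon$ and $\ell=\ell_\varepsilon$.

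**Restoring the leak.** If $\xi$ solves (2.11), then $x(t)=e^{-t}\xi(e^t-1)$ solves
$$\dot x=-x+T_\varepsilon\vartheta(x)+u. \tag{2.12}$$
The return map of (2.12) on $\mathcal C$ is therefore
$$\Phi(x)=\frac{Qx}{1+\ell(x)}.$$
It fixes the positive multiple $x^*$ of $\xi^\varepsilon$ for which $\ell(x^*)=\Lambda-1$. Its derivative at $x^*$ is
$$w\longmapsto\Lambda^{-1}\big(Qw-\ell(w)x^*\big).$$
This has eigenvalue $1/\Lambda$ on $x^*$, and it agrees with $Q/\Lambda$ on the quotient $\Sigma/\mathbb Rx^*$. Its spectral radius is thus below one. Consequently, in a suitable norm, a small closed ball $\mathcal B\subset\mathcal C$ around $x^*$ is mapped by $\Phi$ into its own interior.

**Smoothing the activation.** The first turns of (2.12) starting in $\mathcal B$ form a compact set. Whenever one of them crosses $\{x_j=0\}$, its other three coordinates are uniformly bounded away from zero.

Consider (2.10) near such a crossing. As $K\to\infty$, the other three activations converge uniformly to their step values. The velocity $\dot x_j$ is affine in the remaining activation $\varphi(Kx_j)\in[0,1]$, and it has the same strict sign at both ends of this interval. So, for small $\delta$ and large $K$, solutions cross the slab $|x_j|\le\delta$ monotonically, in time $O(\delta)$ and with displacement $O(\delta)$. The implied constants do not depend on $K$, and the same bounds hold for (2.12).

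Outside these slabs, the vector field of (2.10) converges uniformly to that of (2.12), which is affine in each orthant. Follow the eight orthants in turn, and let first $K\to\infty$ and then $\delta\to0$. This shows that the return map $\Phi_K$ of (2.10) is defined on $\mathcal B$ for large $K$ and converges uniformly to $\Phi$. It is continuous because the crossings are transversal.

Hence $\Phi_K(\mathcal B)\subseteq\mathcal B$ for large $K$. Brouwer's theorem gives a fixed point, which lies on a nonconstant periodic orbit. Every solution that meets $\mathcal B$ repeats the turn forever and does not converge. By transversality, the initial states whose solutions reach the relative interior of $\mathcal B$ include a nonempty open subset of $\mathbb R^4$. $\square$

**Theorem 2.9.** *The statement $(\mathrm{KB}_n)$ is true if and only if $n\le3$. This holds whether absolute stability is defined with admissible activations or with sigmoids.*

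**Proof.** For $n\le3$ and admissible activations, combine Theorems 2.5 and 2.7.

For sigmoids, every sufficiently large box $[-N,N]^n$ is forward invariant and contains all equilibria. Extend each $g_i$ from $[-N,N]$ by constants. This gives an admissible network with the same equilibria and the same solutions in the box. Since $N$ can be arbitrarily large, global asymptotic stability follows.

For $n=4$, use Example 2.3 and Theorem 2.8 with the logistic function, which is both admissible and a sigmoid. For $n>4$, append zero rows and columns to $T_\varepsilon$. This preserves membership in $\mathcal I_0$ and the periodic solution. $\square$

**Example 2.10.** In Theorem 2.8, take $\varphi=(1+\tanh)/2$ and put $w=Kx$. We obtain a standard tanh network with equal time constants:
$$\dot w=-w+W\tanh(w)+u',\qquad W=\tfrac K2T_\varepsilon,\quad u'=K\big(u+\tfrac12T_\varepsilon\mathbf 1\big).$$
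Its Jacobian is Hurwitz at every point of $\mathbb R^4$, and it stays Hurwitz under any change of the positive gains and leak rates. Nevertheless, the network oscillates from an open set of initial states. $\square$

**Example 2.11.** Nozari and Cortés [15] conjectured that a linear-threshold network with weight matrix $W$ is globally exponentially stable whenever every principal submatrix of $W-I$ is Hurwitz. With saturation level one, such a network has the form
$$\dot v=-v+\varphi(Wv+u'),\qquad \varphi(s)=\min(s_+,1). \tag{2.13}$$
Take $W=KT_\varepsilon$ and $u'=Ku$. The hypothesis of the conjecture holds by Proposition 2.4(i).

Theorem 2.8 gives a nonconstant periodic solution $w=Kx$ of $\dot w=-w+W\varphi(w)+u'$. Put
$$v(t)=\int_0^\infty e^{-s}\varphi\big(w(t-s)\big)\,ds\in[0,1]^4 .$$
Then $\dot v=-v+\varphi(w)$. The difference $w-Wv-u'$ is periodic and has derivative equal to its own negative, so it is zero. Hence $v$ is a nonconstant periodic solution of (2.13), and the conjecture fails. $\square$

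**Conclusion.** Linear activations decide absolute stability for recurrent networks of at most three neurons, and they do not decide it in any higher dimension. Shift monotonicity certifies global exponential convergence in every dimension, and it shows that additive diagonal stability is not necessary even for three neurons. We have not characterized the absolutely stable matrices of order four or more. Our counterexample also uses bounded activations, so it leaves open the version of the Nozari–Cortés conjecture restricted to unsaturated ReLU units.
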